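\documentclass[notitlepage,superscriptaddress,pre,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainres}[theorem]{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\AC}{\operatorname{AC}}
\renewcommand{\thesection}{\arabic{section}}

\begin{document}

\title{Two degrees are enough: asymptotically optimal algebraic connectivity\\ at integer average degree and sublinear maximum degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the largest algebraic connectivity that graphs on $n\to\infty$ vertices can approach when their average degree is at most an integer $d\ge3$ and their maximum degree is $o(n)$. It equals $d/2-1$ for $d=3,4,6,8$, it equals $(d-\sqrt5)/2$ for $d=5,7,9$, and it equals $d-2\sqrt{d-1}$ for $d\ge10$. For real $2<d\le3$ it is $(d-2)/(d-1)$. Each value is approached by random graphs of bounded degree with at most two distinct degrees. Within this class, regular graphs are therefore asymptotically optimal exactly when $d\ge10$. We also show that Kolokolnikov's formula for the algebraic connectivity of random semi-regular bipartite graphs, whenever its value is at least $1$, is the extremal case of an upper bound for arbitrary degree sequences in the same class. It follows that for $k\ge15$, random bipartite graphs of degrees $(k,k+1)$ are asymptotically optimal in this class for their own non-integer average degree.
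\end{abstract}
\maketitle

\section{Introduction}

The algebraic connectivity $\AC(G)$ of a graph $G$ is the second smallest eigenvalue of its Laplacian $L$ \cite{fiedler}. It is the rate at which diffusion on $G$ reaches equilibrium, so one would like to make it large while using few edges. Throughout, graphs are simple, $n$ and $m$ are the numbers of vertices and edges, and $d_v$ is the degree of $v$.

One way to obtain a large AC is to route everything through a few centres. The graph $K_{b,n-b}$ has average degree below $2b$ and AC equal to $b$, but some of its vertices are adjacent to almost the whole network. We call a sequence of graphs with $n\to\infty$ \emph{decentralized} if its maximum degree is $o(n)$. This includes every family of bounded degree. Our question is: \emph{how large can the AC of a decentralized sequence of average degree $d$ be?} Accordingly, let
\[
M(d)=\sup\Big\{\limsup_{n\to\infty}\AC(G_n):\ (G_n)\text{ is decentralized and } m\le dn/2+o(n)\Big\},
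\]
where $n$ may run through any infinite set of integers.

For $d$-regular graphs the best limiting value is $d-2\sqrt{d-1}$. It is an upper bound by the Alon--Boppana theorem \cite{nilli}, and by Friedman's theorem \cite{friedman} the AC of a random $d$-regular graph converges to it in probability. Kolokolnikov \cite{kolo} found that irregular graphs can do better. He considered random semi-regular bipartite (RSRB) graphs, with degree $d_1$ on one side and $d_2$ on the other, and obtained by a formal computation the limiting AC
\begin{equation}\label{rsrb}
\mu_{d_1,d_2}=\frac{d_1+d_2}{2}-\left(\Big(\frac{d_2-d_1}{2}\Big)^2+\big(\sqrt{d_1-1}+\sqrt{d_2-1}\big)^2\right)^{1/2}.
\end{equation}
The formula also follows from the adjacency eigenvalue bounds of Feng and Li \cite{fengli} and of Brito, Dumitriu and Harris \cite{bdh}. Among RSRB graphs of integer average degree $d$, some beat the regular value when $3\le d\le7$, and none do when $d\ge8$. Challenge 2 of \cite{kolo} asks for a family that beats regular graphs when $d\ge10$, and whether more complicated degree distributions help when $d=3$.

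Upper bounds for irregular graphs have mostly concerned other quantities. Greenberg \cite{greenberg} compared a graph with its universal cover. Hoory \cite{hoory}, Rahman \cite{rahman} and Jiang \cite{jiang} bounded the adjacency spectrum of the cover in terms of the degrees. Chung \cite{chung} treated the normalized Laplacian, and Srivastava and Trevisan \cite{st} the ratio of the extreme nonzero Laplacian eigenvalues. For the AC itself, the conjecture of \cite{kolo15} that $K_{2,n-2}$ is optimal when $m=2n-4$ was recently proved \cite{zhu,chi,cioaba}; that extremal graph is not decentralized.

Our first result finds $M(d)$ for every integer $d\ge3$, and for all real $d$ between $2$ and $3$.

\begin{mainres}\label{main:1}
For the values of $d$ listed below, $M(d)=\mu^*(d)$, where
\begin{equation}\label{mustar}
\mu^*(d)=\begin{cases}
(d-2)/(d-1), & 2<d\le3,\\
d/2-1, & d=4,6,8,\\
(d-\sqrt5)/2, & d=5,7,9,\\
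d-2\sqrt{d-1}, & d=10,11,12,\ldots
\end{cases}
\end{equation}
Moreover, for every real $d\ge4$,
\begin{equation}\label{general}
M(d)\le\max\big\{d/2-1,\ d-2\sqrt{d-1}\big\}.
\end{equation}
\end{mainres}

The upper bounds need no assumption of randomness, bipartiteness or large girth. The following table compares (\ref{mustar}) with the values tabulated in \cite{kolo}.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}\hline
$d$ & 3&4&5&6&7&8&9&10\\\hline
regular &0.172&0.536&1&1.528&2.101&2.708&3.343&4\\\hline
best in the RSRB table of \cite{kolo} &0.196&0.554&1.089&1.559&2.144&2.708&--&--\\\hline
$M(d)$ &\textbf{0.5}&\textbf{1}&\textbf{1.382}&\textbf{2}&\textbf{2.382}&\textbf{3}&\textbf{3.382}&\textbf{4}\\\hline
\end{tabular}
\end{center}

For $d\ge10$ the optimum is attained by random regular graphs. Below $10$ we use two models, which depend on a fixed parameter $N$.

\textbf{Core--leaf model ($2<d\le3$):} Take a random $N$-regular graph, and attach $\ell=\lceil (N-d)/(d-2)\rceil$ leaves to each vertex. The average degree is $(N+2\ell)/(1+\ell)\le d$.

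\textbf{Lift model ($d=4,\ldots,9$):} Let $k=\lfloor d/2\rfloor$ and let $N$ be even. If $d$ is even, let $F=K_{k,N}$. If $d$ is odd, let $F$ be $K_{k,N}$ together with a perfect matching on the side with $N$ vertices. Take a random lift of $F$: replace each vertex by a fibre of $n/(k+N)$ vertices, and each edge by an independent uniform perfect matching between the two fibres. The average degree is $dN/(k+N)<d$.

\begin{mainres}\label{main:2}
Let $2<d\le3$ or $d\in\{4,\ldots,9\}$, and fix an even $N\ge64$. With probability tending to one as $n\to\infty$, the corresponding model has $\AC\ge\mu^*(d)-6/\sqrt N$.
\end{mainres}

Both models have just two distinct degrees. For decentralized graphs this settles both parts of Challenge 2 of \cite{kolo}: nothing beats $d-2\sqrt{d-1}$ in the limit when $d\ge10$, and at $d=3$ further degrees do not raise the supremum. The limit $\mu_{d/2,N}\to d/2-1$ as $N\to\infty$ was already noted in \cite{kolo}, so for even $d$ our contribution is the upper bound. Small $N$ can already be useful. For $d=3$ and $N=4$, the core--leaf model has maximum degree $5$ and, by (\ref{leaf}) below, limiting AC $0.2327$, compared with $\mu_{2,6}=0.1958$.

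Next we extend (\ref{rsrb}) to an inequality for arbitrary degree sequences.

\begin{mainres}\label{main:3}
Let $\mu\ge1$, and let $(G_n)$ be a decentralized sequence with $m=O(n)$ and $\liminf\AC(G_n)>\mu$. Then there is $\eta>0$ such that, for all large $n$, every degree exceeds $\mu$ and
\begin{equation}\label{degseq}
\sum_v\frac{d_v}{1+\sqrt{d_v-1}-\sqrt\mu}\le m-\eta n .
\end{equation}
\end{mainres}

For the degree sequence of any RSRB graph, the left side of (\ref{degseq}) equals $m$ at $\mu=\mu_{d_1,d_2}$. This gives two senses in which RSRB graphs are optimal.

\begin{mainres}\label{main:4}
(a) Suppose that $d_1,d_2\ge2$ and $\mu_{d_1,d_2}\ge1$. Every graph with the degree sequence of a $(d_1,d_2)$ RSRB graph, bipartite or not, has $\AC\le\mu_{d_1,d_2}+o(1)$.

(b) For every integer $k\ge15$,
\[
M\Big(\frac{2k(k+1)}{2k+1}\Big)=\mu_{k,k+1}.
\]
RSRB graphs attain both bounds asymptotically.
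\end{mainres}

\section{Derivation of main results}

All the upper bounds are proved in two steps. We first turn a lower bound on the AC into one inequality at each vertex. We then divide each edge between its two ends so that almost every vertex receives more than $d/2$ edges in total.

\textbf{Local inequalities.} Inequality (\ref{vertex}) below is a one-sided form of Aomoto's equations for the Green's function of a tree \cite{aomoto}. The same expression appears in the formula of Garza-Vargas and Kulkarni for the spectral edge of a universal cover \cite{gvk}. We prove it directly, because our graphs may have short cycles and unbounded degrees.

\begin{lemma}\label{lem}
Let $\mu>0$, and let $(G_n)$ be decentralized with $m=O(n)$ and $\liminf\AC(G_n)>\mu$. There is $\varepsilon>0$ for which the following holds for large $n$. All degrees exceed $\mu$. The vertices can be partitioned into sets $V_0,H,X$ with $|H|=o(n)$ and $\sum_{u\in X}d_u=o(n)$, and given labels $g_u\in[0,1/\varepsilon]$ vanishing exactly on $H$, so that the numbers
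\[
x_{uv}=\frac{2g_v}{1+\sqrt{1+4g_ug_v}}
\]
satisfy
\begin{align}
\sum_{v\sim u}(1-x_{uv})&\ge\mu+\varepsilon+1/g_u &&(u\in V_0),\label{vertex}\\
\sum_{v\sim u}(1-x_{uv})&\ge0 &&(u\in H).\label{hub}
\end{align}
\end{lemma}

\emph{Proof.} Choose $\varepsilon$ with $\liminf\AC(G_n)>\mu+3\varepsilon$, and put $Q=L-(\mu+2\varepsilon)I$. A vector $f$ supported on a set $S$ satisfies
\[
f^TLf\ge\AC(G_n)\,(1-|S|/n)\,\|f\|^2 .
\]
So for large $n$, the principal submatrix $Q_S$ satisfies $Q_S\succeq\varepsilon I$ whenever $|S|/n$ is below a fixed positive constant. Call such sets small. Taking $|S|=1$ gives $d_u\ge\mu+3\varepsilon$. For small $S$, the matrix $Q_S$ is positive definite with nonpositive off-diagonal entries, so $Q_S^{-1}$ is entrywise nonnegative. Its diagonal entries $(Q_S^{-1})_{uu}=\max_f(2f_u-f^TQ_Sf)$ increase with $S$ and lie in $[1/d_u,1/\varepsilon]$.

Let the integer $R$ tend to infinity so slowly that $R^{R^3+1}\max_v d_v=o(n)$. Let $H=\{u:d_u>R\}$, so that $|H|\le2m/R=o(n)$. For $u\notin H$ and $0\le r\le R^3$, let $B_r(u)$ be the ball of radius $r$ about $u$ in $G_n-H$. It has at most $R^{R^3+1}$ vertices. Put $g_u^{(r)}=(Q_{B_r(u)}^{-1})_{uu}$. These numbers increase with $r$ and are at most $1/\varepsilon$, so for some $r<R^3$,
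\[
\sum_{u\notin H}d_u\big(g_u^{(r+1)}-g_u^{(r)}\big)\le\frac{2m}{\varepsilon R^3}.
\]
Fix this $r$. Set $g_u=g_u^{(r)}$ outside $H$ and $g_u=0$ on $H$. Let $X$ consist of those $u\notin H$ with $g_u^{(r+1)}-g_u>\varepsilon/R^2$, and let $V_0$ consist of the remaining vertices outside $H$. Then $\sum_{u\in X}d_u\le2m/(\varepsilon^2R)=o(n)$.

Let $u\in V_0$, $S=B_{r+1}(u)$ and $C=Q_S^{-1}$. For a neighbour $v\notin H$ we have $B_r(v)\subseteq S$, so $C_{vv}\ge g_v$. The inverse of the $2\times2$ block of $C$ on $\{u,v\}$ is a Schur complement of $Q_S$. With $S'=S\setminus\{u,v\}$, its off-diagonal entry is
\[
\frac{-C_{uv}}{C_{uu}C_{vv}-C_{uv}^2}=-1-Q_{u,S'}Q_{S'}^{-1}Q_{S',v}\le-1 .
\]
Hence $C_{uv}(1+C_{uv})\ge g_ug_v$, which means that $C_{uv}\ge g_ux_{uv}$. For neighbours $v\in H$ we have $x_{uv}=0$. The $(u,u)$ entry of $Q_SC=I$ therefore gives
\[
1+g_u\sum_{v\sim u}x_{uv}\le(d_u-\mu-2\varepsilon)g_u^{(r+1)}\le(d_u-\mu-\varepsilon)g_u ,
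\]
where the last step uses $d_u(g_u^{(r+1)}-g_u)\le\varepsilon/R\le\varepsilon g_u$. This is (\ref{vertex}).

Finally let $u\in H$, and let $S$ be the union of the balls $B_r(v)$ over its neighbours $v\notin H$. The set $S\cup\{u\}$ is small by the choice of $R$. The Schur complement of $Q_S$ in $Q_{S\cup\{u\}}$ is thus positive. With $v,v'$ ranging over these neighbours, we get
\[
d_u\ge\sum_{v,v'}(Q_S^{-1})_{vv'}\ge\sum_v g_v=\sum_v x_{uv},
\]
which is (\ref{hub}). $\blacksquare$

When an edge $uv$ is viewed from $u$, we always write
\[
a=x_{uv},\qquad b=x_{vu}.
\]
Let $\psi\ge0$ solve $\psi(1+\psi)=g_ug_v$. Then $a=g_v/(1+\psi)$ and $b=g_u/(1+\psi)$, so
\begin{equation}\label{ab}
ab<1,\qquad 0\le b\le g_u,\qquad 1/b=1/g_u+a\quad(u\notin H).
\end{equation}
In particular, for $u\in V_0$ and any neighbour $v$, inequality (\ref{vertex}) can be written as
\begin{equation}\label{cavity}
\frac1{x_{vu}}+\sum_{w\sim u,\ w\ne v}x_{uw}\le d_u-\mu-\varepsilon .
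\end{equation}

\textbf{Sharing the edges.} A \emph{sharing} is a family of real numbers $\sigma_{uv}$, defined for $u\notin X$ and $v\sim u$ and bounded above independently of $n$, such that
\begin{equation}\label{edge}
\sigma_{uv}+\sigma_{vu}\le1\qquad\text{for every edge with }u,v\notin X.
\end{equation}
Shares may be negative. Write $\sigma(u)=\sum_{v\sim u}\sigma_{uv}$. Only $o(n)$ edges meet $X$, so
\begin{equation}\label{count}
\sum_{u\notin X}\sigma(u)\le m+o(n).
\end{equation}

Put $D=d/2$. If $M(d)>\mu$, then Lemma \ref{lem} applies to some sequence with $m\le Dn+o(n)$. Since $|V_0|=n-o(n)$, to prove $M(d)\le\mu$ it is enough to find a sharing and a constant $c>0$ with
\begin{equation}\label{goal}
\sigma(u)\ge D+c\varepsilon\quad(u\in V_0),\qquad \sigma(u)\ge0\quad(u\in H).
\end{equation}
In each case below, the shares are bounded above because $0\le a,b\le1/\varepsilon$. The shares at $u\in H$ are a positive multiple of $1-a$, so the second condition in (\ref{goal}) follows from (\ref{hub}). We shall twice use the tangent-line bound
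\begin{equation}\label{tangent}
\frac1{\tau-y}\ge\frac1\tau+y\qquad(0\le y<\tau\le1).
\end{equation}

\textbf{Derivation of the upper bound in (\ref{mustar}) for $2<d\le3$.} Let $\mu=(d-2)/(d-1)\le1/2$. Then
\[
d=1+\frac1{1-\mu}\le2+2\mu .
\]
At most one of $a,b$ is $1$ or more, so we can define
\[
2\sigma_{uv}=\begin{cases}1-a,&a\ge1,\\ 1+b,&b\ge1,\\ 1+b-a,&a,b<1.\end{cases}
\]
Then (\ref{edge}) holds with equality. Fix $u\in V_0$ and put $t=1/g_u$. Let $J$ be the set of its neighbours with $a<1$, let $j=|J|$, and let $Y\ge0$ be the sum of $a-1$ over its other neighbours. By (\ref{vertex}), $j\ge1$.

If $j=1$, then on the edge to $J$ inequality (\ref{cavity}) reads $1/b\le1-\mu-\varepsilon-Y$. By (\ref{tangent}), $b\ge1/(1-\mu)+\varepsilon+Y>1$. Hence $2\sigma(u)=1+b-Y\ge d+\varepsilon$.

If $j\ge2$, then (\ref{ab}) and (\ref{vertex}) give
\[
\sum_J\frac1b=jt+\sum_Ja\le(j-1)(t+1)+1-\mu\le\frac{j^2}{4}(t+2-\mu).
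\]
By Cauchy--Schwarz, $\sum_Jb\ge4/(t+2-\mu)$. Therefore
\[
2\sigma(u)\ge\sum_{v\sim u}(1-a)+\sum_Jb\ge\mu+\varepsilon+t+\frac4{t+2-\mu}\ge2+2\mu+\varepsilon\ge d+\varepsilon .
\]
This proves (\ref{goal}) with $c=1/2$. $\blacksquare$

\textbf{Derivation of (\ref{general}).} We start with facts that will also be needed for odd $d$. Suppose that $\mu\ge1$ and $\mu\ge d-2\sqrt{d-1}$. Let
\[
W(g)=\frac{Dg}{1+\mu g},
\]
an increasing concave function, and for $g_u>0$ put
\[
\omega_{uv}=W(g_u)(1-a)=\frac{D(1-a)}{\mu+1/b-a}.
\]
By (\ref{vertex}), the $\omega_{uv}$ at a vertex $u\in V_0$ add up to at least $D+W(g_u)\varepsilon$. The next three statements hold for any labels for which they make sense, whether or not the labels come from a graph.
\begin{enumerate}
\item[(i)] $\omega_{uv}\le W(b)$. This holds because $a\ge0$ and $\mu+1/b\ge1$.
\item[(ii)] If $g_u=g_v$, then $\omega_{uv}+\omega_{vu}\le1$. Here $a=b$, and the claim is equivalent to $d\le\mu+1/a+(d-1)a$. This follows from $1/a+(d-1)a\ge2\sqrt{d-1}$.
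\item[(iii)] If $g_ug_v$ is held fixed, then $\omega_{uv}+\omega_{vu}$ is monotone in the larger label. Indeed $\psi$ is then fixed, and
\[
\omega_{uv}+\omega_{vu}=D\,\frac{(1-\mu\psi)(g_u+g_v)+2\mu g_ug_v-2\psi}{1+\mu(g_u+g_v)+\mu^2g_ug_v}
\]
is a linear fractional function of $g_u+g_v$ with positive denominator.
\end{enumerate}

Now let $d\ge4$, let $\mu$ be the right side of (\ref{general}), and let $c=1/(\mu+1)\le1/2$. Define
\[
\sigma_{uv}=\max\{c,W(g_u)\}\,(1-a).
\]
Condition (\ref{goal}) follows from (\ref{vertex}), and it remains to check (\ref{edge}). If the maximum equals $c$ at both ends, the two shares add up to at most $2c\le1$. Otherwise we may assume $\sigma_{uv}=\omega_{uv}$. By (i), the inequality $D\le\mu+1$, and the tangent line at $b=1$,
\[
\omega_{uv}\le\frac{(\mu+1)b}{1+\mu b}\le1-c(1-b).
\]
This proves (\ref{edge}) whenever $\sigma_{vu}\le c(1-b)$, and in particular if $W(g_v)\le c$ or $b\ge1$.

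By symmetry, the remaining case is that both shares are given by $\omega$ and $a,b<1$. Say $g_u\le g_v$. Then $g_v$ lies between $\sqrt{g_ug_v}$ and $1+\psi$. By (iii) it suffices to check these two values of $g_v$, with the product fixed. The first is (ii). At the second we have $a=1$, so $\omega_{uv}=0$ and $\omega_{vu}\le W(1)\le1$.

This proves (\ref{general}). Its right side equals $d/2-1$ for $4\le d\le10$ and $d-2\sqrt{d-1}$ for $d\ge10$. We thus have the upper bound in (\ref{mustar}) for $d=4,6,8$ and for $d\ge10$. $\blacksquare$

\textbf{Derivation of the upper bound in (\ref{mustar}) for $d=5,7,9$.} For these degrees, (\ref{general}) gives $M(d)\le d/2-1$. To improve on it we use the fact that degrees are integers. Write $d=2k+1$ with $k\in\{2,3,4\}$, let $\varphi=(1+\sqrt5)/2$, and set
\begin{equation}\label{const}
\mu=k+1-\varphi=\frac{d-\sqrt5}2,\qquad c=\frac{\varphi}{2k},\qquad q=\frac{0.84}{k+2},\qquad
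p=0.23,\ 0.19,\ 0.157\ \text{ for }k=2,3,4 .
\end{equation}
We have $\mu>1$ and $\mu>d-2\sqrt{d-1}$, so (i)--(iii) apply. Define $g_-<g_+$ by $W(g_-)=c$ and $W(g_+)=0.84$. The explicit constants that appear below are evaluated in Appendix A.

All degrees exceed $\mu$, so they are at least $k$. Call an edge \emph{inner} if both ends lie in $V_0$ and have degree at most $k+1$, and \emph{outer} otherwise. For $u\in V_0$, inequality (\ref{cavity}) gives
\begin{equation}\label{blow}
b\ge\varphi\ \text{ if }d_u=k,\qquad b\ge1/\varphi\ \text{ if }d_u=k+1 .
\end{equation}
Since $ab<1$, both ends of an inner edge have degree $k+1$. Give each end of an inner edge the share $1/2$. On outer edges the share depends on the type of $u$, as follows. Apart from the case $u\in H$ in the first row, $u$ is in $V_0$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|l|}\hline
type & vertex $u$ & share $\sigma_{uv}$ on an outer edge\\\hline
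$\mathsf H$ & $u\in H$; or $d_u\ge k+2$ and $g_u\le g_-$ & $c(1-a)$\\\hline
$\mathsf L$ & $d_u\ge k+2$ and $g_-<g_u<g_+$ & $\omega_{uv}$\\\hline
$\mathsf T$ & $d_u\ge k+2$ and $g_u\ge g_+$ & $\frac D{k+2}+q\big(\varphi^2-1/b-(k+1)a\big)$\\\hline
$\mathsf S$ & $d_u=k+1$, with no inner edge & $\frac D{k+1}+p\big(\varphi-1/b-ka\big)$\\\hline
$\mathsf P$ & $d_u=k$; or $d_u=k+1$, with an inner edge & $1+c(b-1)-(k-1)ca$\\\hline
\end{tabular}
\end{center}

By (\ref{ab}) and $\varphi^2=k+2-\mu$, the $\mathsf T$ share can be rewritten as
\begin{equation}\label{Tform}
0.84(1-a)+\frac{D-0.84(\mu+1/g_u)}{k+2}.
\end{equation}
The second term is nonnegative for $g_u\ge g_+$ and vanishes at $g_+$. So the $\mathsf L$ formula agrees with the $\mathsf T$ formula at $g_u=g_+$. It also agrees with the $\mathsf H$ formula at $g_u=g_-$.

\emph{Step 1: the vertex condition (\ref{goal}).} For types $\mathsf H$ and $\mathsf L$ this is immediate from (\ref{vertex}). For type $\mathsf T$, sum (\ref{Tform}) over the $d_u\ge k+2$ edges and apply (\ref{vertex}), to get $\sigma(u)\ge D+0.84\varepsilon$. For type $\mathsf S$,
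\[
\sigma(u)=D+(k+1)p\Big(\varphi-1/g_u-\sum_{v\sim u}a\Big)\ge D+(k+1)p\varepsilon\ge D+c\varepsilon .
\]

Let $u$ have type $\mathsf P$, with $r$ inner and $j$ outer edges. Let $A$ be the sum of $a$ over the outer edges, and put $\tau=d_u-\mu-r/\varphi$. Inner edges have $a\ge1/\varphi$ by (\ref{blow}), so (\ref{vertex}) gives $0\le A<\tau$. This leaves three possibilities:
\[
(r,j,\tau)=(0,k,\varphi^{-1}),\qquad(1,k,1),\qquad(2,k-1,\varphi^{-2}).
\]
On an outer edge, (\ref{cavity}) gives $1/b\le\tau-\varepsilon-(A-a)$. By (\ref{tangent}),
\begin{equation}\label{Pb}
b\ge1/\tau+\varepsilon+A-a\ge1 .
\end{equation}
Summing over the edges,
\[
\sigma(u)\ge\frac r2+j+jc\Big(\frac1\tau-1\Big)-(k-j)cA+c\varepsilon .
\]
For $r=0$ and $r=1$ the right side equals $D+c\varepsilon$. For $r=2$ it is at least
\[
k+(k-1)c(\varphi-\varphi^{-2})+c\varepsilon=k+\frac{k-1}k+c\varepsilon\ge D+c\varepsilon .
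\]

It remains to check (\ref{edge}) on outer edges that avoid $X$. Such an edge has an end of type $\mathsf H$, $\mathsf L$ or $\mathsf T$. We list the type of $u$ first. The formula for $\sigma_{vu}$ has $a$ and $b$ interchanged.

\emph{Step 2: $v$ has type $\mathsf H$.} Here $\sigma_{vu}=c(1-b)$. For $\mathsf{HH}$ the sum of the two shares is at most $2c<1$. For $\mathsf{PH}$ it is $1-(k-1)ca\le1$. For $\mathsf{SH}$ and $\mathsf{TH}$, drop the term in $a$ and apply the AM--GM inequality in $b$. For all $a\ge0$ and $b>0$ the sum is then at most, respectively,
\[
E_1=\frac D{k+1}+p\varphi+c-2\sqrt{pc}<1,\qquad
E_2=\frac D{k+2}+q\varphi^2+c-2\sqrt{qc}<1 .
\]
For $\mathsf{LH}$, statement (i) bounds the sum by $W(b)+c(1-b)$, where $b\le g_u\le g_+$. This function of $b$ increases on $[0,g_+]$, because $W$ is concave and $W'(g_+)=(D-0.84\mu)^2/D>c$. Its value at $g_+$ is the $\mathsf{TH}$ sum with $a=0$ and $b=g_+$, which is at most $E_2$.

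The share of an end of type $\mathsf L$ is at most the $\mathsf H$ share $c(1-a)$ if its own $a$ is at least $1$. By (\ref{Pb}), the $\mathsf{PH}$ bound therefore covers $\mathsf{PL}$. In the same way, $E_2$ and $E_1$ cover $\mathsf{LT}$ and $\mathsf{LS}$ when $a\ge1$.

\emph{Step 3: $\mathsf{TT}$, $\mathsf{ST}$ and $\mathsf{PT}$.} For $\mathsf{TT}$, AM--GM in $a$ and in $b$ bounds the sum by
\[
E_3=\frac{2D}{k+2}+2q\big(\varphi^2-2\sqrt{k+1}\big)<1 .
\]
Note that $(k+1)q\ge0.63>\max\{p\varphi^2,c\}$. Hence the $\mathsf{ST}$ sum decreases in $b$ on the range $b\ge1/\varphi$ given by (\ref{blow}), and the $\mathsf{PT}$ sum decreases in $b$ on the range $b\ge1$ given by (\ref{Pb}). Substituting these endpoints and applying AM--GM in $a$ gives the respective bounds
\begin{align*}
E_4&=\frac D{k+1}+\frac D{k+2}+q\Big(\varphi^2-\frac{k+1}\varphi\Big)-2\sqrt{kpq}<1,\\
E_5&=1+\frac D{k+2}+q(\varphi^2-k-1)-2\sqrt{(k-1)cq}<1 .
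\end{align*}

\emph{Step 4: $\mathsf{LT}$ with $a<1$.} Put $i=(\mu+1/g_u)/(1-a)>\mu$ and $s=\sqrt{i-1}$. Then $\sigma_{uv}=D/i$ and $i-\mu=(i-1)a+1/b$. With $\rho=1-\frac D{k+2}-q\varphi^2$, we must show that
\[
D/i-\rho\le q\big(1/a+(k+1)b\big).
\]
By Cauchy--Schwarz, $\big(1/a+(k+1)b\big)(i-\mu)\ge(s+\sqrt{k+1})^2$. So it suffices to prove that
\[
\Phi(s):=(q+\rho)(1+s^2)+2q\sqrt{k+1}\,s+\frac{D\mu}{1+s^2}+kq-D-\rho\mu\ \ge\ 0 .
\]
We have $s>\sqrt{\mu-1}>1/\sqrt3$ and $q+\rho=(1.5-0.84\varphi)/(k+2)>0$, so $\Phi$ is convex on the relevant range. It lies above its tangent at $s_0=1.7,\,2.5,\,3.2$ for $k=2,3,4$. The slope $\Phi'(s_0)$ and the intercept $\Phi(s_0)-s_0\Phi'(s_0)$ of this tangent are both positive. Hence $\Phi(s)>0$.

\emph{Step 5: $\mathsf{LS}$ with $a<1$.} Applying (\ref{blow}) at $v$ gives $a\ge1/\varphi$. With $y=1+(\mu-a)b\ge1$ we have
\[
(\mu-a)(\omega_{uv}-kpb)=D(1-a)\Big(1-\frac1y\Big)-kp(y-1)\le h(a):=\Big(\sqrt{D(1-a)}-\sqrt{kp}\Big)_+^2 ,
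\]
by maximizing over $y\ge1$. So it suffices to prove that
\[
h(a)\le\Psi(a):=(\mu-a)\Big(\frac1{2(k+1)}-p\varphi+\frac pa\Big)\qquad(1/\varphi\le a<1).
\]
On this range $\Psi\ge0$, because $p/\varphi<1/(2k+2)$. This handles $a\ge a_0:=1-kp/D$, where $h=0$. On $[1/\varphi,a_0]$ both $h$ and $\Psi$ are convex. Let $\Lambda$ be the tangent line to $\Psi$ at $a=2/3$. We have $\Lambda(1/\varphi)>h(1/\varphi)$ and $\Lambda(a_0)>0=h(a_0)$. Hence $h\le\Lambda\le\Psi$ on the whole interval.

\emph{Step 6: $\mathsf{LL}$.} Say $g_u\le g_v$, and vary the labels with their product fixed. Moving them together, we reach $g_u=g_v$, where (ii) applies. Moving them apart, we reach either $g_u=g_-$ or $g_v=g_+$, where the sum coincides with an $\mathsf{LH}$ or $\mathsf{LT}$ sum. Our bounds for those two sums used only (\ref{ab}) and the fact that the label of the $\mathsf L$ end lies in $[g_-,g_+]$, so they apply. By (iii) the original sum is at most $1$.

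This covers all pairs of types, and proves $M(d)\le(d-\sqrt5)/2$. $\blacksquare$

\textbf{Derivation of Result \ref{main:2} and of the lower bounds in (\ref{mustar}).} In the core--leaf model, an eigenvector with eigenvalue $x<1$ takes the value $f_u/(1-x)$ on every leaf attached to $u$. So $x\in[0,1)$ is an eigenvalue exactly when $x+\ell x/(1-x)$ is a Laplacian eigenvalue of the core, and the multiplicities agree. By Friedman's theorem, the AC converges in probability to the root $x\in(0,1)$ of
\begin{equation}\label{leaf}
x+\frac{\ell x}{1-x}=N-2\sqrt{N-1}.
\end{equation}
Since $\ell\le N/(d-2)$, we get $x/(1-x)\ge(d-2)(1-3/\sqrt N)$. Hence $x\ge\mu^*(d)-3/\sqrt N$.

In the lift model, the Laplacian acts on functions that are constant on fibres as the Laplacian of $F$, whose second eigenvalue is at least $\AC(K_{k,N})=k>\mu^*(d)$. On the orthogonal complement we use the theorem of Bordenave and Collins \cite[Theorem 2]{bc}. Applied to the Laplacian of a random lift of a fixed connected graph $F$, it says that the spectrum on this complement converges in probability, in Hausdorff distance, to the Laplacian spectrum of the universal covering tree of $F$. It is therefore enough to show that on this tree
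\[
L\succeq\nu I,\qquad\text{where }\nu=\mu^*(d)-(k+1)y,\quad y=N^{-1/2}.
\]

Give each directed edge $uv$ of the tree a weight $\xi_{uv}$. The weight is $y$ if $d_v=N$, it is $1/(1+2y)$ if $d_u=N$, and it is $1/\varphi$ on edges that cover the added matching. We claim that
\begin{equation}\label{super}
\frac1{\xi_{uv}}+\sum_{w\sim v,\ w\ne u}\xi_{vw}\le d_v-\nu
\end{equation}
for every directed edge. If $d_v=N$, the left side is at most
\[
\sqrt N+N(1-2y+4y^2)=N-\sqrt N+4\le N-4\le N-\nu .
\]
If $d$ is even and $d_v=k$, both sides equal $1+(k+1)y$. If $d$ is odd and $d_v=k+1$, the right side is $\varphi+(k+1)y$, and the left side is either $1+1/\varphi+(k+1)y$ or $\varphi+ky$. Since $1+1/\varphi=\varphi$, this proves (\ref{super}).

Orient the tree towards one of its ends, so that every vertex has exactly one parent. For a finitely supported $f$, apply $2f_uf_v\le\xi_{uv}f_u^2+f_v^2/\xi_{uv}$ to each parent $u$ and child $v$. Summing and using (\ref{super}) gives $f^TLf\ge\nu\|f\|^2$. As $k+1\le5$, Result \ref{main:2} follows.

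For fixed $N$ both models have bounded degree. Letting $N\to\infty$ gives $M(d)\ge\mu^*(d)$ for the listed $d<10$. For integers $d\ge10$ this inequality is Friedman's theorem. The proof of Result \ref{main:1} is complete. $\blacksquare$

\textbf{Derivation of Result \ref{main:3}.} Apply Lemma \ref{lem}. Put $\lambda=\sqrt\mu-1\ge0$, and for integers $j>\mu$ put
\[
z(j)=\frac1{\sqrt{j-1}-\lambda}.
\]
Then $0<z(j)\le C/\sqrt j$ for a constant $C$ depending on $\mu$. Let $z_u=z(d_u)$ on $V_0$ and $z_u=0$ on $H$. Define
\[
\theta_{uv}=z_u^2\big(d_u-\mu-1/b-(d_u-1)a\big)\quad(u\in V_0),\qquad \theta_{uv}=1-a\quad(u\in H).
\]
Then $\sum_{v\sim u}\theta_{uv}\ge0$, by (\ref{hub}) on $H$ and by summing (\ref{cavity}) over $v$ on $V_0$. On $V_0$ we have $z_u\sqrt{d_u-1}=1+\lambda z_u$. So in both cases
\[
\theta_{uv}=1+2\lambda z_u(1-z_u)-z_u^2/b-(1+\lambda z_u)^2a,
\]
with the term $z_u^2/b$ omitted when $u\in H$. Now use $z_u^2/b+(1+\lambda z_v)^2b\ge2z_u(1+\lambda z_v)$ and the symmetric inequality in $a$. With $Z=z_u+z_v$, we obtain
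\[
\theta_{uv}+\theta_{vu}\le2(1-Z)(1+\lambda Z)=2\sqrt\mu\,(1-Z)-2\lambda(1-Z)^2\le2\sqrt\mu\,(1-Z).
\]
Thus $\sigma_{uv}=z_u+\theta_{uv}/(2\sqrt\mu)$ is a sharing with $\sigma(u)\ge d_uz_u$. The vertices of $H\cup X$ contribute at most $C\sqrt{2m|H\cup X|}=o(n)$ to $\sum_vd_vz(d_v)$. So (\ref{count}) gives
\[
\sum_vd_vz(d_v)\le m+o(n).
\]
The same inequality holds with $\mu$ replaced by any $\mu'$ strictly between $\mu$ and $\liminf\AC(G_n)$. Passing from $\mu'$ back to $\mu$ lowers each of the $n$ terms by at least $\sqrt{\mu'}-\sqrt\mu$, because both denominators are less than $\sqrt{d_v}$. This gives (\ref{degseq}). $\blacksquare$

\textbf{Derivation of Result \ref{main:4}.} Let $\mu=\mu_{d_1,d_2}$ and $s_i=\sqrt{d_i-1}$. Squaring shows that (\ref{rsrb}) is equivalent to
\[
2\sqrt\mu=s_1+s_2-\sqrt{(s_2-s_1)^2+4}.
\]
Hence $t=s_2-\sqrt\mu$ is positive and $s_1-\sqrt\mu=1/t$. It follows that
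\begin{equation}\label{zsum}
z(d_1)=\frac t{1+t},\qquad z(d_2)=\frac1{1+t},\qquad z(d_1)+z(d_2)=1 .
\end{equation}
In an RSRB degree sequence, the degrees on each side add up to $m$. The left side of (\ref{degseq}) therefore equals $m$. By Result \ref{main:3}, no sequence of such graphs has $\liminf\AC>\mu$. This proves the bound in (a).

For (b), take $(d_1,d_2)=(k,k+1)$ and $d=2k(k+1)/(2k+1)$. Then $t-1/t=\sqrt k-\sqrt{k-1}$, so $t>1$ and $\sqrt\mu>\sqrt{k-1}-1>1$. Choose $\alpha,\beta$ so that $\alpha+\beta z(j)=1/j$ for $j=k$ and $j=k+1$. Then $\beta>0$, and $2\alpha+\beta=2/d$ by (\ref{zsum}). Moreover $\alpha>0$ exactly when $t=z(k)/z(k+1)>(k+1)/k$, that is, when
\[
\sqrt k-\sqrt{k-1}>\frac1k+\frac1{k+1}.
\]
For $k=15$ this reads $0.1313\ldots>0.1291\ldots$ For $k\ge16$ the left side exceeds $1/(2\sqrt k)\ge2/k$. So $\alpha>0$.

For $s=\sqrt{j-1}>\lambda$, the quantity $\alpha+\beta z(j)-1/j$ has the sign of the cubic
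\[
\big(\alpha(s-\lambda)+\beta\big)(s^2+1)-(s-\lambda).
\]
This cubic has positive leading coefficient and is positive at $s=\lambda$, so it has a root below $\lambda$. Its other roots are $\sqrt{k-1}$ and $\sqrt k$. Hence $1/j\le\alpha+\beta z(j)$ for every integer $j>\mu$. If $M(d)>\mu$, then Result \ref{main:3} applies to a sequence with $m\le dn/2+o(n)$ and gives
\[
n\le\sum_vd_v\big(\alpha+\beta z(d_v)\big)\le(2\alpha+\beta)m-\beta\eta n\le n-\beta\eta n+o(n),
\]
which is impossible.

It remains to see that the bounds are attained. Say $d_1\le d_2$; the condition $\mu\ge1$ forces $d_1\ge3$. In a semi-regular bipartite graph, each singular value $\xi$ of the biadjacency matrix gives the two Laplacian eigenvalues
\[
\frac{d_1+d_2}2\pm\left(\Big(\frac{d_2-d_1}2\Big)^2+\xi^2\right)^{1/2},
\]
and all remaining eigenvalues equal $d_1>\mu$. Brito, Dumitriu and Harris \cite{bdh} proved that for a uniformly random such graph, the second singular value is at most $s_1+s_2+o(1)$ with probability tending to one. Its AC is then at least $\mu_{d_1,d_2}-o(1)$. $\blacksquare$

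\section{Discussion and open problems}

The degree at which regular graphs take over depends on the class of competitors. Against RSRB graphs of exactly the same integer average degree it is $8$ \cite{kolo}. Against all decentralized graphs it is $10$. The case $d=9$ is close: the optimum $3.382$ exceeds the regular value by about one percent.

Some restriction on the maximum degree is needed in Result \ref{main:1}. With $b=\lfloor d/2\rfloor$, the graph $K_{b,n-b}$ has AC larger than $M(d)$ for $d=3,\ldots,12$ and for $d=14$. The hypothesis $\mu\ge1$ cannot be dropped from Result \ref{main:3} either. Take $\mu=1/4$ and the core--leaf model with $d=3$ and $N$ large. Almost all vertices are leaves, and each leaf contributes $2$ to the left side of (\ref{degseq}), whereas $m\le3n/2$.

For non-integer $d>3$ we have determined $M(d)$ only at the points in Result \ref{main:4}(b). The condition $k\ge15$ there comes from the sign of $\alpha$ in the proof, and we do not know whether it is sharp.

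\textbf{Challenge 1.} \emph{Find $M(d)$ for the remaining real $d>3$. What is the smallest $k$ for which $(k,k+1)$ RSRB graphs attain it?}

For $d<10$ our models approach $M(d)$ only as their maximum degree $\Delta$ grows. By Result \ref{main:2}, the loss is $O(\Delta^{-1/2})$.

\textbf{Challenge 2.} \emph{Find the best limiting AC when both $d$ and $\Delta$ are fixed. For the values $d<10$ in (\ref{mustar}), is a loss of order $\Delta^{-1/2}$ unavoidable?}

\section*{Appendix A: Constants for $d=5,7,9$}

Each entry below is an explicit expression in square roots, obtained by substituting (\ref{const}) into the formulas of Steps 2--5 and rounded to the digits shown. The proof needs $E_1,\ldots,E_5<1$, $W'(g_+)>c$, and the positivity of the last four rows.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & $k=2$ & $k=3$ & $k=4$\\\hline
$D$ & 2.5 & 3.5 & 4.5\\
$\mu$ & 1.381966 & 2.381966 & 3.381966\\
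$c$ & 0.404508 & 0.269672 & 0.202254\\
$p$ & 0.23 & 0.19 & 0.157\\
$q$ & 0.21 & 0.168 & 0.14\\
$s_0$ & 1.7 & 2.5 & 3.2\\\hline
$E_1$ & 0.99995 & 0.99938 & 0.99989\\
$E_2$ & 0.99638 & 0.98380 & 0.98223\\
$E_3$ & 0.89465 & 0.93566 & 0.98085\\
$E_4$ & 0.99715 & 0.98061 & 0.99087\\
$E_5$ & 0.96187 & 0.86580 & 0.83361\\\hline
$W'(g_+)$ & 0.7173 & 0.6421 & 0.6117\\\hline
$\Phi'(s_0)$ & 0.0709 & 0.0198 & 0.0054\\
$\Phi(s_0)-s_0\Phi'(s_0)$ & 0.3028 & 0.3217 & 0.0582\\
$\Lambda(1/\varphi)-h(1/\varphi)$ & 0.0352 & 0.0556 & 0.0029\\
$\Lambda(a_0)$ & 0.0237 & 0.0334 & 0.0196\\\hline
\end{tabular}
\end{center}

\end{document}
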